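# Optimal number of level sets for representing several bivariate densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of $N$ bivariate densities is often represented by a few common level sets, chosen so that distances between the plots imitate distances between the densities. We determine how many levels this requires in the worst case. Take any distance between sets and pool its $p$-th power over all levels, assuming that the result is finite. Then $J$ weighted levels reproduce every pooled distance with relative error $O(N/J)$ if $p\le2$, and $O((N/J)^{1/2+1/p})$ if $p>2$. For $N\le J\le N^2/64$ both orders are optimal, already for the Hausdorff distance and smooth log-concave densities. The upper bound applies to the $L_1$ distance between densities when the levels are common heights. With common probability contents, symmetric differences of level sets may distort the $L_1$ distance arbitrarily. For the $L_1$ distance we also show that the worst-case normalized stress has a sharp threshold at $J\sim N$, whereas a fixed positive rank correlation may require order $N^2$ levels.

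*Keywords:* Density level sets, discrepancy, Hausdorff distance, multidimensional scaling, sparsification of metrics.

## 1. Introduction

Let $f_1,\dots,f_N$ be bivariate probability density functions, $N\ge2$. A level set of $f_i$ can be specified by a height $t>0$ or by a probability content $\alpha\in(0,1)$:

$$L_t^i=\{x\in\mathbf R^2:f_i(x)\ge t\},\qquad C^i_\alpha=L^i_{\gamma}\ \text{ with }\gamma\text{ such that }\int_{L^i_\gamma}f_i=\alpha .$$

Delicado and Vieu (2015, Section 3) proposed to choose $J$ levels, common to all the densities, by a principle taken from multidimensional scaling. Distances between level sets are pooled over the chosen levels, and the resulting matrix should resemble the matrix of distances between the densities. They measure the resemblance by normalized stress or by Spearman's rank correlation (see also Delicado and Vieu 2017). The number $J$ is fixed in advance, and between one and three levels work well in their experiments.

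Here we ask how large $J$ must be for a faithful representation to exist, whatever the densities are. There are $P=N(N-1)/2$ distances to be matched. The answer depends on the criterion, as the following table of worst-case orders shows.

| Target | Criterion | Number of levels |
|---|---|---|
| pooled $p$-th powers, $p\le2$ | small relative error $\varepsilon$ | $\min\{N^2,\ N/\varepsilon\}$ |
| pooled $p$-th powers, $p>2$ | small relative error $\varepsilon$ | $\min\{N^2,\ N/\varepsilon^{2p/(p+2)}\}$ |
| $L_1$ distance, using heights | vanishing stress | $N$, with a sharp threshold |
| $L_1$ distance, using heights | fixed positive rank correlation | $N^2$ |

The first two rows are the main result. In them the worst case is also taken over the distance between sets. The upper bound uses only the triangle inequality, so it is a theorem on arbitrary sums of powers of metrics on $N$ points. Throughout, each level may carry its own weight.

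Section 2 deals with relative error, first for distances between level sets (subsection 2.1), then for distances between densities (subsection 2.2), and finally for estimated densities (subsection 2.3). Section 3 deals with stress and rank correlation. Section 4 gives the conclusions. All proofs are collected in Appendix A.

## 2. Optimal number of levels for a given relative error

### 2.1. Representation of distances between level sets

Let the levels $\tau$ range over a measure space $(\mathcal T,\nu)$, and let $C_\tau^i$ be the level set of $f_i$ at level $\tau$. The levels may be contents or heights. Let $d$ be a pseudometric on sets. Examples are $d_\lambda(A,B)=\lambda(A\Delta B)$, with $\lambda$ the Lebesgue measure, and the Hausdorff distance $d_H$. For $p>0$ put

$$D_{ij}=\int_{\mathcal T}d(C^i_\tau,C^j_\tau)^p\,\nu(d\tau).\tag{2.1}$$

We assume that these integrals exist and are finite. The matrix $\mathbf D$ compares the complete families of level sets. For $d=d_H$ and $p\ge1$, the distance $D_{ij}^{1/p}$ has the form introduced by Diamond and Kloeden (1990) for fuzzy sets. Large values of $p$ emphasize the levels at which two densities differ most.

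A *representation with $J$ levels* consists of levels $\tau_1,\dots,\tau_J$ and weights $w_1,\dots,w_J\ge0$. Its distance matrix $\boldsymbol\delta$ has entries

$$\delta_{ij}=\sum_{h=1}^Jw_h\,d(C^i_{\tau_h},C^j_{\tau_h})^p .\tag{2.2}$$

Its *relative error* $e(\boldsymbol\delta,\mathbf D)$ is the least $\varepsilon$ such that $|\delta_{ij}-D_{ij}|\le\varepsilon D_{ij}$ for all $i,j$. Define

$$\beta=\beta(p)=\min\Big\{1,\ \frac12+\frac1p\Big\}.$$

**Theorem 1.** *For every $p>0$ there is a constant $K_p$, depending only on $p$, such that for all densities, all $d$ and $\nu$ as above, and all $J\ge1$, some representation with $J$ levels satisfies*

$$e(\boldsymbol\delta,\mathbf D)\le K_p\,(N/J)^{\beta}.$$

*If $J\ge128N$, it can also be required that $\sum_hw_hg_i(\tau_h)=\int g_i\,d\nu$ for $N$ given integrable functions $g_i$. If $J\ge P$, some representation has $\boldsymbol\delta=\mathbf D$. The same statements hold when $d(C^i_\tau,C^j_\tau)$ is replaced by any measurable family $d_\tau(i,j)$ of pseudometrics on $\{1,\dots,N\}$ for which (2.1) is finite.*

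The change of exponent at $p=2$ cannot be avoided.

**Theorem 2.** *Let the levels be probability contents, let $\nu$ be the Lebesgue measure on $(0,1)$, and let $d=d_H$. For every $p>0$ there is $c_p>0$ with the following property. If $1\le J\le N^2/64$, there are $N$ smooth log-concave bivariate densities for which every representation with $J$ levels satisfies*

$$e(\boldsymbol\delta,\mathbf D)\ge c_p\min\{1,(N/J)^\beta\}.$$

Hence, for $\varepsilon<c_p$, the worst-case number of levels is of order $\min\{N^2,N\varepsilon^{-1/\beta}\}$, with no logarithmic factors.

The closest earlier results belong to metric geometry. The exact representation with $P$ terms is a classical convexity argument (see Ball 1990). Newman and Rabinovich (2010), using Batson et al. (2012), approximate a sum of cut metrics on $N$ points by $O(N/\varepsilon^2)$ of them. The theorem of de Carli Silva et al. (2016) gives the same count for sums of squared Euclidean distances, which covers $d=d_\lambda$ with $p=1$. Schechtman (2011) selects $O(N/\varepsilon^{2+2/p})$ coordinates for $N$ points of $L_p$, $p<2$. Reis and Rothvoss (2026) obtain linear size for whole subspaces of $L_1$, where selecting coordinates costs at least a factor $\varepsilon^{-2}$.

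For arbitrary metrics, the tools we know of are importance sampling (Langberg and Schulman 2010) and the sparsification of sums of norms (Jambulapati et al. 2023). They lead to a factor $\varepsilon^{-2}$ and to sizes superlinear in $N$. Theorem 1 is linear in $N$ and has an exponent $1/\beta<2$ for every $p$. If new coordinates may be constructed, much smaller dimensions are possible in $L_p$ for $1<p<\infty$ and fixed distortion (OpenAI 2026). A contour plot does not have that freedom.

Our proof removes levels by repeated partial colouring, as Reis and Rothvoss (2020) remove edges of a graph. It uses the density nets of Chan et al. (2006). The idea of keeping some diagonal terms exact in order to improve on $\varepsilon^{-2}$ comes from graph sketching (Andoni et al. 2016, Chu et al. 2018, Jambulapati et al. 2024). The new step is to control the remaining terms at all scales at once, without any quadratic form.

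### 2.2. Representation of distances between densities

Delicado and Vieu (2015) recommend the $L_1$ distance between densities as the target. It has the form (2.1), since

$$\|f_i-f_j\|_1=\int_0^\infty\lambda(L^i_t\Delta L^j_t)\,dt.\tag{2.3}$$

Theorem 1 can then be stated in terms of piecewise uniform densities.

**Corollary 3.** *For any $N$ densities and any $J\ge128N$ there is a nondecreasing step function $Q$, with $Q(0)=0$ and at most $J$ jumps, such that each $Q\circ f_i$ is a probability density and*

$$\Big|\,\|Q\circ f_i-Q\circ f_j\|_1-\|f_i-f_j\|_1\Big|\le K_1\frac NJ\,\|f_i-f_j\|_1\qquad\text{for all }i,j.$$

It matters here that the common levels are heights. Besides $d_\lambda$, Delicado and Vieu (2015) use the pair-dependent quantity

$$\int_{C^i_\alpha\Delta C^j_\alpha}(f_i+f_j).\tag{2.4}$$

It is not a fixed distance between sets, so Theorem 1 does not cover it. With common contents, neither choice can reproduce the $L_1$ distance in general.

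**Proposition 4.** *For every $K>1$ there are three smooth log-concave bivariate densities such that*

$$\frac{\delta_{12}}{\|f_1-f_2\|_1}\le\frac1K\,\frac{\delta_{13}}{\|f_1-f_3\|_1}$$

*for every representation by any number of common probability contents, with $p=1$ and with level sets compared by $d_\lambda$ or by (2.4).*

### 2.3. Case of estimated densities

Suppose that only estimates $\hat f_i$ are available, and that they are densities. Apply Corollary 3 to them. Let $\hat Q$ be the resulting step function and put $\varepsilon=K_1N/J$. The triangle inequality gives

$$\Big|\,\|\hat Q\circ\hat f_i-\hat Q\circ\hat f_j\|_1-\|f_i-f_j\|_1\Big|\le\varepsilon\|f_i-f_j\|_1+(1+\varepsilon)\big(\|\hat f_i-f_i\|_1+\|\hat f_j-f_j\|_1\big).$$

Consider kernel estimators based on $n$ observations, with a kernel that is a density and a bandwidth $h$ satisfying $h\to0$ and $nh^2\to\infty$. Then the last term tends to zero almost surely for all densities (Devroye and Györfi 1985). No regularity of the level sets is needed.

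## 3. Optimal number of levels for stress and rank correlation

In this section $p=1$ and $D_{ij}=\|f_i-f_j\|_1$, and the densities are not all equal. The lower bounds hold for heights and for contents, for every pseudometric $d$ as well as for (2.4), and even for weights of arbitrary sign.

### 3.1. Normalized stress

The normalized stress is

$$\sigma(\boldsymbol\delta,\mathbf D)=\frac{\sum_{i<j}(\delta_{ij}-D_{ij})^2}{\sum_{i<j}D_{ij}^2}.$$

A change of scale can be absorbed in the weights.

**Theorem 5.** *(a) For any $N$ densities and $J\ge N$, some representation with $J$ heights and $d=d_\lambda$ has*

$$\sigma(\boldsymbol\delta,\mathbf D)\le\frac{16J}{(J-N+1)^2}.$$

*(b) There are $N$ smooth log-concave densities for which every representation with $J<N$ levels has*

$$\sigma(\boldsymbol\delta,\mathbf D)\ge\frac{(N-J)(N-J-1)}{N(N-1)}.$$

*(c) If $N\ge6$, there are $N$ smooth log-concave densities for which every representation with $1\le J\le P/2$ levels has $\sigma(\boldsymbol\delta,\mathbf D)\ge1/(4J+1)$.*

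Fix $\eta\in(0,1)$ and let $N$ grow. The worst-case stress stays away from zero for $J\le(1-\eta)N$. It is of exact order $1/J$ for $(1+\eta)N\le J\le P/2$. Thus it drops from order $1$ to order $1/N$ when the number of levels passes the number of densities.

### 3.2. Rank correlation

Let $r_{ij}$ and $R_{ij}$ be the ranks of $\delta_{ij}$ and $D_{ij}$ among the $P$ pairs, with midranks in case of ties. We use the same formula for Spearman's coefficient as Delicado and Vieu (2015), written as

$$S(\boldsymbol\delta,\mathbf D)=\frac{12}{P(P^2-1)}\sum_{i<j}r_{ij}\Big(R_{ij}-\frac{P+1}2\Big).$$

If $\mathbf D$ has no ties, Theorem 1 and (2.3) give $S=1$ with $P$ heights. With $o(P)$ levels it may be impossible to keep $S$ away from zero.

**Theorem 6.** *There is an absolute constant $K$ with the following property. For $N\ge6$ and $1\le J<P$ there are $N$ smooth log-concave densities, with no ties in $\mathbf D$, for which every representation with $J$ levels has*

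$$S(\boldsymbol\delta,\mathbf D)^2\le K\,\frac JP\,\log\frac{\mathrm eP}{J}.$$

## 4. Conclusions

Any $N$ densities can be represented to a prescribed relative accuracy by a number of weighted common levels that is linear in $N$. This holds for every distance between sets for which the pooled distances are finite. We have found the optimal dependence on the accuracy for every power $p$.

Three comments concern practice. Common heights are the appropriate levels when the target is the $L_1$ distance. The success of very few levels in an application reflects a special structure of the sample, because smoothness and log-concavity do not ensure it. Rank correlation is much more demanding than stress, because it reacts to arbitrarily small differences between distances.

The constants obtained in Theorem 1 are large, so the theorem identifies orders of magnitude and is not a numerical rule for choosing $J$. We have not determined whether particular distances, such as $d_\lambda$, allow a better exponent when $p>2$.

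## Appendix A. Theoretical issues

### Theoretical issues in Section 2

We use two known results.

* **(R)** (Richter 1957; see Bayer and Teichmann 2006.) If $g:\mathcal T\to\mathbf R^n$ is $\nu$-integrable, then $\int g\,d\nu$ is a nonnegative linear combination of at most $n$ values of $g$.
* **(LM)** (Lovett and Meka 2015.) Consider finitely many constraints $|\langle x,v\rangle|\le b$ on $x\in\mathbf R^n$, with $b\ge0$. Call $\exp\{-b^2/(16\|v\|_2^2)\}$ the *cost* of such a constraint, with cost $0$ if $v=0$. If the total cost is at most $n/16$, some $x\in[-1,1]^n$ satisfies all the constraints and has $|x_k|=1$ for at least $n/2$ indices.

Statement (LM) follows from their main partial colouring lemma, started at $0$, by letting the approximation parameter tend to zero and using compactness. An equality $\langle x,v\rangle=0$ costs at most $1$.

In Lemmas 7–9 we take $p\ge2$ and $V=\{1,\dots,N\}$. We are given pseudometrics $d_1,\dots,d_m$ on $V$, and we put

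$$q_k=d_k^p,\qquad q=\sum_kq_k,\qquad\rho=q^{1/p},\qquad\pi_k(i,j)=\frac{q_k(i,j)}{q(i,j)},$$

with $0/0=0$. By Minkowski's inequality $\rho$ is a pseudometric. Also $\sum_k\pi_k(i,j)\le1$. The sign $\lesssim$ hides constants depending only on $p$.

For $i\in U\subseteq V$, fix an ordering of $U$ by increasing $\rho$-distance from $i$, starting with $i$. Let $B_R(i)$ consist of the first $R$ points, and let $r_R(i)$ be the distance from $i$ to the last of them.

**Lemma 7.** *For every integer $1\le R\le|U|$ there is $S\subseteq U$ with $|S|\le|U|/R$ and $\rho(i,S)\le2r_R(i)$ for all $i\in U$.*

*Proof.* Scan the points by increasing $r_R(i)$. Select $i$ if $B_R(i)$ is disjoint from $B_R(u)$ for every $u$ already selected. The selected balls are disjoint, so $|S|\le|U|/R$. The ball of an unselected $i$ meets that of a selected $u$ with $r_R(u)\le r_R(i)$. Therefore $\rho(i,u)\le2r_R(i)$. ∎

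**Lemma 8.** *Let $s_k(U)=\max_{i,j\in U}\pi_k(i,j)$. There is $A=A(p)$ such that $\sum_ks_k(U)\le A|U|$ for all nonempty $U\subseteq V$.*

*Proof.* Put $R=\lceil2\cdot9^p\rceil$ and $A=2\cdot9^pR$, and use induction on $|U|$. If $|U|\le R$, bound the maximum by the sum over pairs.

Otherwise take $S$ from Lemma 7, and let $i'$ be a nearest point of $S$ to $i$. Let $E$ consist of the pairs $(i,j)$ with $j\in B_R(i)\setminus\{i\}$ and the pairs $(i,i')$. Then $|E|\le R|U|$.

Suppose $j\notin B_R(i)$ and $i\notin B_R(j)$. The three steps of the path $i,i',j',j$ then have $\rho$-lengths at most $2$, $5$ and $2$ times $\rho(i,j)$. The triangle inequality for $d_k$ gives

$$\pi_k(i,j)\le9^p\max\{\pi_k(i,i'),\pi_k(i',j'),\pi_k(j,j')\}.$$

Hence $s_k(U)\le9^p\big(s_k(S)+\sum_{(i,j)\in E}\pi_k(i,j)\big)$. Summing over $k$ gives

$$\sum_ks_k(U)\le9^p\big(A|U|/R+R|U|\big)\le A|U|.\qquad∎$$

The next lemma is the core of the proof.

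**Lemma 9.** *Let $m\ge128N$. There is $x\in[-1,1]^m$, with at least $m/8$ coordinates equal to $-1$, such that $z=\sum_kx_kq_k$ satisfies*

$$|z(i,j)|\lesssim(N/m)^\beta\,q(i,j)\qquad\text{for all }i,j.$$

*The vector $x$ can be required to satisfy $N$ given homogeneous linear equations.*

*Proof.* Put $\theta=N/m$ and $R_0=\lfloor m/(128N)\rfloor$. Then $NR_0\le m/128$ and $1/R_0\le256\,\theta$.

If $R_0>N$, then $P+N\le m/64$. By (LM) we can impose $z=0$ together with the given equations, and either $x$ or $-x$ is as required. Assume from now on that $R_0\le N$.

*Step 1: scales.* Let

$$M=\lceil16\cdot64^p\rceil,\qquad\kappa=2/M,\qquad R_t=M^tR_0,$$

and let $T$ be the largest $t$ with $R_t\le N$. Let $S_t$ be the union of the sets given by Lemma 7 for $U=V$ and $R=R_t,\dots,R_T$. Then $S_0\supseteq\dots\supseteq S_T$ and $|S_t|\le2N/R_t$.

Let $i_t$ be a nearest point of $S_t$ to $i$, and put $i_{-1}=i$. The distance $\rho(i,i_t)$ is nondecreasing in $t$ and is at most $2r_{R_t}(i)$.

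Call a pair $\{i,j\}$ *near* if $j\in B_{R_0}(i)$ or $i\in B_{R_0}(j)$. The *scale* of any other pair is the largest $t\le T$ such that $j\notin B_{R_t}(i)$ and $i\notin B_{R_t}(j)$. There are at most $N(R_0-1)$ near pairs and at most $NR_{t+1}$ pairs of scale $t$. For a pair of scale $t$ and $0\le s\le t$,

$$\rho(i,i_s)\le2\rho(i,j),\qquad\rho(i_{s-1},i_s)\le4\rho(i,j),\qquad\rho(i_t,j_t)\le5\rho(i,j),\tag{A.1}$$

and likewise with $i$ and $j$ exchanged.

*Step 2: terms that may be modified.* Write $\pi_k^{t,i}=\pi_k(i_{t-1},i_t)$ and

$$F_k=\frac{s_k(V)}{AN}+\sum_{t=0}^T2^{-t}\Big(\frac{R_t\,s_k(S_t)}{2AN}+\frac1N\sum_i\pi_k^{t,i}\Big).$$

By Lemma 8, $\sum_kF_k\le5$. So $I=\{k:F_k\le10/m\}$ has $n\ge m/2$ elements. We set $x_k=0$ outside $I$. From now on all vectors, norms and inner products are restricted to $I$. For $k\in I$,

$$s_k(V)\lesssim\theta,\qquad s_k(S_t)\lesssim\theta^2\kappa^t,\qquad\sum_i\pi_k^{t,i}\lesssim2^t\theta.\tag{A.2}$$

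Let $y$ and $y'$ be the vectors $\pi(\cdot,\cdot)$ of any two pairs. We have $y_k\lesssim\theta$, $\sum_ky_k\le1$ and $2/p\le1$. Jensen's inequality gives

$$\sum_ky_k^{2-2/p}(y'_k)^{2/p}\lesssim\theta^{1-2/p}\sum_ky_k(y_k')^{2/p}\le\theta^{1-2/p}\langle y,y'\rangle^{2/p}.$$

With powers and products taken coordinatewise, this says

$$\big\|y^{1-1/p}(y')^{1/p}\big\|_2\lesssim\theta^\beta\Big(\frac{\langle y,y'\rangle}{\theta^2}\Big)^{1/p}.\tag{A.3}$$

If the pair defining $y'$ lies in $S_t$, then $\langle y,y'\rangle\lesssim\theta^2\kappa^t$ by (A.2), and so

$$\big\|y^{1-1/p}(y')^{1/p}\big\|_2\lesssim\theta^\beta\kappa^{t/p}.\tag{A.4}$$

*Step 3: constraints.* Let $\Lambda\ge1$ be a constant to be chosen. We impose three groups of constraints.

1. The $N$ given equations, and $z=0$ on all near pairs and all pairs $\{i,i_0\}$.
2. For every $i$ and $1\le t\le T$,
$$|z(i,i_t)-z(i,i_{t-1})|\le\Lambda\,2^{-t}\theta^\beta q(i,i_t).$$
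3. For every pair $\{i,j\}$ of scale $t$,
$$|z(i,j)-z(i,i_t)-z(j,j_t)|\le\Lambda\,\theta^\beta q(i,j).$$

If the value of $q$ on a right-hand side is zero, the corresponding left-hand side vanishes identically, and we omit that constraint. We divide each remaining constraint of groups 2 and 3 by that value of $q$.

Group 1 costs at most $NR_0+N\le m/64$. For the other groups we use that the constraint $|\langle x,v\rangle|\le b$ has

$$\text{cost}\lesssim\min\{(\|v\|_2/b)^p,\ (\|v\|_2/b)^{2p}\}.\tag{A.5}$$

*Step 4: cost of group 2.* By the mean value theorem and the triangle inequality,

$$|q_k(i,i_t)-q_k(i,i_{t-1})|\le p\big(d_k(i,i_t)^{p-1}+d_k(i,i_{t-1})^{p-1}\big)\,d_k(i_{t-1},i_t).$$

All three pairs have $\rho$-length at most $2\rho(i,i_t)$, and the last one lies in $S_{t-1}$. By (A.4), the vector of the constraint has norm $\lesssim\theta^\beta\kappa^{t/p}$. The group therefore costs

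$$\lesssim\Lambda^{-p}N\sum_t(2^p\kappa)^t\lesssim\Lambda^{-p}m.$$

*Step 5: cost of group 3.* Fix a pair of scale $t$, and let $v$ be the vector of its constraint. For $k\in I$ let $X,h,h',\ell$ denote

$$d_k(i,j),\qquad d_k(i,i_t),\qquad d_k(j,j_t),\qquad d_k(i_t,j_t),$$

each divided by $\rho(i,j)$. Then $v_k=X^p-h^p-h'^p$.

Suppose that $h\ge h'$. Since $|X-h|\le h'+\ell$ and $p\ge2$,

$$|v_k|\lesssim(h+\ell)^{p-1}(h'+\ell)\lesssim h^{p-1}h'+(h+\ell)^{p-1}\ell.$$

By symmetry, in all cases

$$|v_k|\lesssim\big(h^{p-1}h'+h\,h'^{\,p-1}\big)+\big(h^{p-1}+h'^{\,p-1}+\ell^{p-1}\big)\ell.\tag{A.6}$$

By (A.1) and (A.4), the second term of (A.6) defines a vector of norm $\lesssim\theta^\beta\kappa^{t/p}$.

For the first term, the path $i,i_0,\dots,i_t$ and (A.1) give

$$h\le4\sum_{s=0}^t(\pi_k^{s,i})^{1/p}\lesssim\max_{s\le t}\,(2^s\pi_k^{s,i})^{1/p},$$

and the same holds for $h'$ with $j$ in place of $i$. Therefore

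$$h^{p-1}h'\lesssim\sum_{s,s'=0}^T2^s\,(\pi_k^{s,i})^{1-1/p}(\pi_k^{s',j})^{1/p},$$

and there is a symmetric bound for $h\,h'^{\,p-1}$. Put

$$a_{ij}^{ss'}=\theta^{-2}\langle\pi^{s,i},\pi^{s',j}\rangle,\qquad u=\max\{s,s'\}.$$

The series $\sum_{s,s'}2^u8^{-u}$ converges. So (A.3) and the triangle inequality yield

$$\theta^{-\beta}\|v\|_2\lesssim\max\Big\{\kappa^{t/p},\ \max_{s,s'}8^u(a^{ss'}_{ij})^{1/p}\Big\}.$$

By (A.5), the cost of this constraint is

$$\lesssim\Lambda^{-p}\Big(\kappa^{2t}+a^{00}_{ij}+\sum_{(s,s')\ne(0,0)}64^{pu}(a_{ij}^{ss'})^2\Big).\tag{A.7}$$

We now sum (A.7) over the pairs. The first term gives

$$\sum_tNR_{t+1}\kappa^{2t}\lesssim m\sum_t(4/M)^t\lesssim m.$$

The last inequality in (A.2) gives

$$\sum_{i,j}a^{ss'}_{ij}=\theta^{-2}\sum_{k\in I}\Big(\sum_i\pi^{s,i}_k\Big)\Big(\sum_j\pi_k^{s',j}\Big)\lesssim4^um.$$

In particular, the second term of (A.7) sums to $\lesssim m$.

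If $u\ge1$, one of the two pairs defining $a^{ss'}_{ij}$ lies in $S_{u-1}$, so $a_{ij}^{ss'}\lesssim\kappa^u$ by (A.2). Since $4\cdot64^p\kappa\le1/2$, the third term of (A.7) sums to

$$\lesssim m\sum_{u\ge1}(2u+1)(4\cdot64^p\kappa)^u\lesssim m.$$

Thus group 3 costs $\lesssim\Lambda^{-p}m$.

*Step 6: conclusion.* Choose $\Lambda=\Lambda(p)$ so that groups 2 and 3 together cost at most $m/64$. The total cost is at most $m/32\le n/16$, so (LM) applies. After changing the sign of $x$ if necessary, at least $n/4\ge m/8$ coordinates equal $-1$.

Near pairs have $z=0$. For a pair of scale $t$, groups 1 and 2 and (A.1) give

$$|z(i,i_t)|\le\Lambda\theta^\beta\sum_{s=1}^t2^{-s}q(i,i_s)\le2^p\Lambda\theta^\beta q(i,j).$$

The same bound holds for $z(j,j_t)$. Group 3 now gives $|z(i,j)|\le(1+2^{p+1})\Lambda\theta^\beta q(i,j)$. ∎

**Proof of Theorem 1.** If $p<2$, then $d_\tau^p=(d_\tau^{p/2})^2$ and $d_\tau^{p/2}$ is a pseudometric. So we may assume $p\ge2$. The exact representation for $J\ge P$ is (R). If $J<128N$, zero weights give relative error at most $1$, which is enough when $K_p\ge128$.

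Let $J\ge128N$. By (R) there are finitely many levels and positive weights such that

$$\mathbf D=\sum_kw_kd_{\tau_k}^p,\qquad\int g_i\,d\nu=\sum_kw_kg_i(\tau_k).$$

While the number $m$ of positive weights exceeds $J$, apply Lemma 9 to $q_k=w_kd_{\tau_k}^p$, with the equations $\sum_kx_kw_kg_i(\tau_k)=0$. Then replace $w_k$ by $(1+x_k)w_k$.

The weights stay nonnegative and the integrals of the $g_i$ stay exact. At most $7m/8$ weights remain positive. Each entry of the current matrix changes by a relative amount at most $\varepsilon_m\lesssim(N/m)^\beta$.

The successive values of $m$ exceed $J$ and decrease geometrically. Hence $\sum\varepsilon_m\lesssim(N/J)^\beta\le1$. The final relative error is at most $\prod(1+\varepsilon_m)-1\lesssim(N/J)^\beta$. ∎

For the lower bounds we need densities with prescribed distances between their level sets. For $B\subseteq V$, let $\chi_B(i,j)=|1_B(i)-1_B(j)|$ be the cut pseudometric of $B$.

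**Lemma 10.** *(a) Let $B_1,\dots,B_m\subseteq V$ and $W_1,\dots,W_m>0$. There are smooth log-concave densities whose matrix of $L_1$ distances is a positive multiple of $\sum_kW_k\chi_{B_k}$ and which have the following property. At each height or content, the matrix of distances between level sets is a multiple of a single $\chi_{B_k}$. This holds for every pseudometric $d$ and for (2.4).*

*(b) Let $d_1,\dots,d_m$ be pseudometrics on $V$, let $p>0$ and let $\zeta\in(0,1)$. There are smooth log-concave densities, and functions $c_k\ge0$ on $(0,1)$ with disjoint supports and the same positive integral, such that*

$$(1-\zeta)\sum_kc_k(\alpha)d_k(i,j)^p\le d_H(C^i_\alpha,C^j_\alpha)^p\le(1+\zeta)\sum_kc_k(\alpha)d_k(i,j)^p .$$

*Proof.* Use the coordinates $v=|x|^2/2$ and the polar angle $\phi$, in which the area element is $dv\,d\phi$. Take smooth nonzero functions $b_k\ge0$ supported in disjoint closed subintervals of $(1,2)$. Take smooth periodic functions $G_{ki}$ of mean zero. For small $\eta>0$ put

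$$H_i(u,\phi)=\eta\sum_kb_k(u)G_{ki}(\phi).$$

Define $u_i(x)$ by $u_i+H_i(u_i,\phi)=v$, and let $f_i=\mathrm e^{-u_i}/(2\pi)$.

The function $u_i$ is smooth and equals $|x|^2/2$ outside a compact annulus. It tends to $|x|^2/2$ in $C^2$ as $\eta\to0$, so it is convex for small $\eta$. The set

$$\{u_i\le u\}=\{v\le u+H_i(u,\phi)\}$$

has area $2\pi u$. Hence $f_i$ is a log-concave density. For every $i$, this set has height $\mathrm e^{-u}/(2\pi)$ and content $1-\mathrm e^{-u}$.

For (a) take $G_{ki}=1_{B_k}(i)\cos\phi$. On the annulus corresponding to the $k$-th interval, $f_i$ depends on $i$ only through $1_{B_k}(i)$. So do the level sets with $u$ in that interval, and their symmetric differences lie in that annulus. At all other levels the $N$ sets coincide. This proves the assertion on single levels. The symmetric difference has area $4\eta b_k(u)\chi_{B_k}(i,j)$. By (2.3), it remains to normalize $b_k$ so that $\int b_k(u)\mathrm e^{-u}du=W_k$.

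For (b) take $G_{ki}=\sum_{l\in V}d_k(i,l)\psi_l$, where the $\psi_l$ are smooth and have disjoint supports, mean zero and supremum norm one. Then $\|G_{ki}-G_{kj}\|_\infty=d_k(i,j)$.

The level sets have radial functions $r_i=\sqrt{2(u+H_i)}$. If these take values in $[r_-,r_+]$, then

$$(r_-/r_+)\|r_i-r_j\|_\infty\le d_H\le\|r_i-r_j\|_\infty.$$

The right inequality is immediate. The left one holds because the gauge of a convex set containing the centred disc of radius $r_-$ is $1/r_-$-Lipschitz. Thus, uniformly on the $k$-th interval,

$$d_H=(1+O(\eta))\,\eta\,b_k(u)\,d_k(i,j)/\sqrt{2u}.$$

Put $c_k(1-\mathrm e^{-u})=(\eta b_k(u)/\sqrt{2u})^p$. Normalize the $b_k$ so that the integrals of the $c_k$ agree, and take $\eta$ small. ∎

We shall use several times the $P\times P$ matrix $\mathbf X$ whose columns are the cuts $\chi_{\{k,l\}}$ of the two-point subsets of $V$. For a vector $W$ indexed by pairs,

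$$(\mathbf XW)_{ij}=W_{i\cdot}+W_{j\cdot}-2W_{ij},\qquad W_{i\cdot}=\sum_{j\ne i}W_{ij}.$$

All row and column sums of $\mathbf X$ equal $2N-4$. Put $w_0=1/(2N-4)$, so that $\mathbf X(w_0\mathbf 1)=\mathbf 1$.

**Proof of Theorem 2.** The hypothesis implies $N\ge8$. It suffices to find pseudometrics $d_k$ such that every nonnegative combination of $J$ of the $d_k^p$ has relative error $\gtrsim\min\{1,(N/J)^\beta\}$ with respect to $\sum_kd_k^p$. Indeed, for the densities of Lemma 10(b), a representation with error $\varepsilon\le1$ gives such a combination with error $\varepsilon+O(\zeta)$, and $\zeta$ can be taken arbitrarily small.

*Case $p\le2$.* Take the cuts of the two-point sets, which equal their own $p$-th powers. After scaling, we are given $W$ with at most $J<P$ nonzero entries and $\|\mathbf XW-\mathbf 1\|_\infty=\varepsilon$.

Let $U=W-w_0\mathbf 1$ and $\Sigma=\sum_iU_{i\cdot}$. Then

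$$\sum_{j\ne i}(\mathbf XU)_{ij}=(N-4)U_{i\cdot}+\Sigma.$$

Summing over $i$ gives $|\Sigma|\le N(N-1)\varepsilon/(2N-4)$. It follows that $|U_{i\cdot}|\le4.5\,\varepsilon$, and then that $|U_{ij}|\le5\varepsilon$.

Some entry of $W$ vanishes, so $w_0\le5\varepsilon$. Hence all entries of $W$ are at most $10\varepsilon$. Therefore

$$P(1-\varepsilon)\le\sum_{i<j}(\mathbf XW)_{ij}=(2N-4)\sum_{i<j}W_{ij}\le10\varepsilon J(2N-4),$$

which gives $\varepsilon\ge N/(N+40J)$.

*Case $p>2$.* Let $R$ be the least power of two with $R\ge\max\{2,16J/N\}$. Then $R\le\max\{2,32J/N\}\le N/2$. Form $\lfloor N/(2R)\rfloor$ disjoint groups of points. Each group consists of $R$ points called hubs and $R$ points called probes.

Let $\xi_1,\dots,\xi_{R-1}\in\{\pm1\}^R$ be the nonconstant rows of a Sylvester–Hadamard matrix. They are orthogonal to each other and to the constant vector. Put $L=2R^{1/p}$.

For each hub $v$ and each $l<R$, define a metric $d_{vl}$ on the group of $v$ as follows:

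* the distance from $v$ to the $j$-th probe is $L+\xi_l(j)$;
* the distance from $v$ to any other hub is $L$;
* the distance between any other two distinct points is $2$.

The triangle inequality holds because $L\ge2$. Extend $d_{vl}$ to a pseudometric on $V$ by identifying all points outside the group with one fixed probe of the group.

There are at least $NR/8\ge2J$ of these pseudometrics. Suppose that at most $J$ weights $w_{vl}$ are nonzero. Then some hub $v$ has $w_{vl}=0$ for at least $(R-1)/2$ values of $l$.

Consider the pair formed by $v$ and the $j$-th probe of its group. The full sum at this pair is at most $R(L+1)^p+2^pR^2\lesssim RL^p$. The error at this pair has the form

$$E_j=E+b\sum_l(w_{vl}-1)\xi_l(j),\qquad b=\frac{(L+1)^p-(L-1)^p}2\gtrsim L^{p-1},$$

where $E$ does not depend on $j$. By orthogonality,

$$\frac1R\sum_jE_j^2\ge b^2\sum_l(w_{vl}-1)^2\ge b^2\,\frac{R-1}2.$$

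Some pair therefore has relative error

$$\gtrsim\frac{L^{p-1}\sqrt R}{RL^p}\gtrsim R^{-1/2-1/p}\gtrsim\min\{1,(N/J)^\beta\}.\qquad∎$$

**Proof of Corollary 3.** Apply Theorem 1 to (2.3), with $g_i(t)=\lambda(L^i_t)$. Each $g_i$ has integral $1$. Put $Q(y)=\sum_hw_h1\{y\ge t_h\}$. Then $\int Q\circ f_i=\sum_hw_hg_i(t_h)=1$.

At each point $x$, the nonzero differences $1\{f_i(x)\ge t_h\}-1\{f_j(x)\ge t_h\}$ all have the same sign. Hence

$$\|Q\circ f_i-Q\circ f_j\|_1=\sum_hw_h\lambda(L^i_{t_h}\Delta L^j_{t_h})=\delta_{ij}.\qquad∎$$

**Proof of Proposition 4.** Let $f_1$ be the standard normal density, and let $f_3$ be its translate by a vector of length $\eta$. Fix a smooth nonzero $b\ge0$ supported in $(1,2)$. With $v=|x|^2/2$, put

$$f_2=\frac{\mathrm e^{-v}+\eta G'(v)}{2\pi},\qquad G(v)=\frac{b(v)\sin(\omega v)}\omega.$$

Take $\omega$ large, and then $\eta$ so small that $f_2$ is a radially decreasing log-concave density. Below, $c$ and $C$ are positive constants independent of $\omega$ and $\eta$. We have

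$$\|f_1-f_2\|_1=\eta\int|G'|\ge c\eta,\qquad\|f_1-f_3\|_1\le\eta.$$

The disc $\{|x|^2/2\le v\}$ has content $1-\mathrm e^{-v}$ under $f_1$ and content $1-\mathrm e^{-v}+\eta G(v)$ under $f_2$. So $C^1_\alpha=C^2_\alpha$ unless $1-\mathrm e^{-1}<\alpha<1-\mathrm e^{-2}$. In that range,

$$d_\lambda(C^1_\alpha,C^2_\alpha)\le C\eta/\omega,\qquad d_\lambda(C^1_\alpha,C^3_\alpha)\ge c\eta.$$

Bounds of the same form hold for (2.4), because the three densities are bounded above and below on $\{|x|\le3\}$. Thus every representation has $\delta_{12}\le C\delta_{13}/(c\,\omega)$. A large enough $\omega$ proves the claim. ∎

### Theoretical issues in Section 3

**Proof of Theorem 5.** (a) We use a rounding procedure in the spirit of Beck and Fiala (1981). Choose $o\in V$ minimizing $\Sigma=\sum_iD_{oi}$. Then $\Sigma\le N^{-1}\sum_{i,j}D_{ij}\le\|\mathbf D\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

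By (R) and (2.3) we can write $\mathbf D=\Sigma\sum_ky^0_kd_k$. Here $y^0$ is a probability vector, and each $d_k$ is a positive multiple of the distance matrix at one height, normalized by $\sum_id_k(o,i)=1$. Define

$$G_k(i,j)=\tfrac12\big(d_k(o,i)+d_k(o,j)-d_k(i,j)\big).$$

The triangle inequality gives $0\le G_k(i,j)\le\sqrt{d_k(o,i)d_k(o,j)}$. Hence $\|G_k\|_F\le1$.

Choose integers $r,s\ge1$ with $r+s=J-N+2$ and $|r-s|\le1$, and put $a=(N-1+s)/s$. Starting at $y^0$, we move a vector $y\ge0$ while keeping the $N-1$ sums $\sum_ky_kd_k(o,i)$, $i\ne o$, fixed. This also keeps $\sum_ky_k=1$.

Call $k$ *active* if $0<y_k<1/r$, and let $I_0$ be the initial active set. Consider

$$\Phi(y)=\Big\|\sum_k(y_k-y_k^0)G_k\Big\|_F^2-a\sum_{k\in I_0}y_k^2 .$$

Suppose that $n\ge N-1+s$ indices are active. The admissible directions supported on them form a space of dimension at least $n-N+1$. The form $x\mapsto\|\sum_kx_kG_k\|_F^2$ has trace at most $n$ on this space. So its value at some unit direction is at most $n/(n-N+1)\le a$.

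Along that direction $\Phi$ is concave. Take the maximal segment on which the active coordinates stay in $[0,1/r]$. At one of its endpoints $\Phi$ is no larger than at present. Moving there reduces the number of active indices.

At the end, at most $N-2+s$ indices are active and at most $r$ have $y_k\ge1/r$. So $\boldsymbol\delta=\Sigma\sum_ky_kd_k$ uses at most $J$ heights. The coordinates in $I_0$ are at most $1/r$, so $\Phi(y)\le\Phi(y^0)$ gives

$$\Big\|\sum_k(y_k-y^0_k)G_k\Big\|_F^2\le\frac ar.$$

The distances to $o$ have not changed. Hence $\boldsymbol\delta-\mathbf D=-2\Sigma\sum_k(y_k-y_k^0)G_k$, and

$$\sigma(\boldsymbol\delta,\mathbf D)\le\frac{4(N-1+s)}{rs}\le\frac{16J}{(J-N+1)^2}.$$

(b) Use Lemma 10(a) with $B_k=\{k\}$ and equal $W_k$. All the $D_{ij}$, $i\ne j$, are equal. With $J$ levels, at least $N-J$ of the cuts are unused. We have $\delta_{ij}=0$ whenever the cuts of $\{i\}$ and $\{j\}$ are both unused, and this gives the bound.

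(c) Use Lemma 10(a) with all two-point sets and equal weights. After scaling, $\mathbf D=\mathbf 1$ and $\boldsymbol\delta=\mathbf XW$, where $W$ has at most $J$ nonzero entries.

Let $\mathbf B$ be the $N\times P$ incidence matrix of points and pairs. Then

$$\mathbf X=\mathbf B^\top\mathbf B-2\mathbf I,\qquad\mathbf B\mathbf B^\top=(N-2)\mathbf I+\mathbf 1\mathbf 1^\top.$$

So $\mathbf X$ has eigenvalue $2N-4$ on the constants, and eigenvalues $N-4$ and $-2$ on their orthogonal complement.

Write $W=c\,w_0\mathbf 1+W^\perp$, with $W^\perp$ orthogonal to the constants. By the Cauchy–Schwarz inequality, $\|W\|_2^2\ge(c\,w_0P)^2/J$. Since $J\le P/2$ and $w_0^2P\ge1/8$,

$$\|W^\perp\|_2^2\ge c^2w_0^2P\,(P/J-1)\ge\frac{c^2P}{16J}.$$

For $N\ge6$ it follows that

$$\sigma(\boldsymbol\delta,\mathbf D)\ge(c-1)^2+\frac4P\|W^\perp\|_2^2\ge(c-1)^2+\frac{c^2}{4J}\ge\frac1{4J+1}.\qquad∎$$

**Proof of Theorem 6.** Index the pairs by $a=1,\dots,P$. Let $\mathcal A$ be the family of all sets $\{a:(\mathbf XW)_a>c\}$, where $c\in\mathbf R$ and $W$ has at most $J$ nonzero entries. It also contains the corresponding sets defined with $\ge$.

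For a fixed support of $W$, these are positivity sets of a linear space of dimension at most $J+1$. Their Vapnik–Chervonenkis dimension is therefore at most $J+1$. By the lemma of Sauer (1972), there are at most $(\mathrm eP/(J+1))^{J+1}$ of them. Counting the supports gives

$$\log|\mathcal A|\le3J\log(\mathrm eP/J).$$

Let $(R_a)$ be a uniformly random permutation of $1,\dots,P$, and put $\bar R=(P+1)/2$. The inequality of Hoeffding (1963) for sampling without replacement gives, for each set $E$ of pairs and $y>0$,

$$\Pr\Big\{\Big|\sum_{a\in E}(R_a-\bar R)\Big|\ge y\Big\}\le2\exp(-2y^2/P^3).$$

So there is a permutation $R$ for which these sums are smaller in absolute value than

$$y=\big(P^3\log(4|\mathcal A|)/2\big)^{1/2}$$

for all $E\in\mathcal A$. Fix such a permutation.

The matrix $\mathbf X$ is invertible, by the eigenvalues found above. For small $\zeta>0$, the vector $W^*=w_0\mathbf 1+\zeta\mathbf X^{-1}R$ is positive and $\mathbf XW^*=\mathbf 1+\zeta R$. Apply Lemma 10(a) to the two-point sets with weights $W^*$. The resulting $L_1$ distances have ranks $R_a$. Every representation with $J$ levels has the form $\boldsymbol\delta=\mathbf XW$, where $W$ has at most $J$ nonzero entries.

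The midranks of $\boldsymbol\delta$ are

$$r_a=\tfrac12+\tfrac12\sum_{a'}\big(1\{\delta_a>\delta_{a'}\}+1\{\delta_a\ge\delta_{a'}\}\big).$$

For each $a'$, both terms are indicators of sets in $\mathcal A$. Hence $|\sum_ar_a(R_a-\bar R)|\le Py$. This gives $|S(\boldsymbol\delta,\mathbf D)|\le12y/(P^2-1)$, which is the stated bound. ∎
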